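\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{formal}{Theorem 1}

\title{Algorithmic Polyculture and its Imitators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Defenders of algorithmic monoculture point out that a single ensemble of $n$ hiring algorithms can do whatever a polyculture of $n$ firms does. But building it seems to mean repeating the work of every firm. We determine how many of the algorithms are needed when scores are values plus independent noise from a known distribution, and there are polynomially many candidates. With Gaussian noise, $O(\log^2 n)$ algorithms suffice to produce one ranking under which the set of people hired has almost the same distribution as under polyculture, whatever their values. This holds for sequential hiring and for stable matching with uniformly random preferences. It follows from a general theorem for noise with a suitably analytic upper tail and markets in which each candidate is picked by few firms. The order is optimal. For sequential hiring with noise density proportional to $e^{-|x|^\beta}$, $\beta\ge1$, the number needed in the worst case is $\Theta((\log n)^{3-2/\beta})$, while for uniform noise it is linear in $n$. With Gaussian noise, simply averaging $O(\log^2 n)$ algorithms also matches the hiring quality of every stable matching market with exchangeable candidate preferences, up to a polynomially small error.
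\end{abstract}

\section{Introduction}

Firms that evaluate job candidates independently can collectively do better than firms that share an algorithm. \citet{kleinberg2021} show that this can happen even when the shared algorithm is the more accurate one. \citet{peng2024a,peng2024b} show that, with light-tailed noise, a large market of independent firms hires almost exactly the best candidates. These results are among the strongest arguments for polyculture over monoculture.\footnote{\citet{kleinberg2026} bound the welfare lost when firms are free to choose a shared algorithm. \citet{creel2022} raise a different objection, concerning exclusion.}

\citet{hedden2026} reply that a monoculture can use an \emph{ensemble} of the firms' algorithms. An ensemble that sees every firm's scores can compute what the market would have done, and in their simulations averaging the scores does even better. Much of their defense of monoculture rests on this reply. But they leave open whether it is feasible. If the ensemble must consult every hiring manager in the economy, it is hardly an alternative to polyculture.

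So how many algorithms does it take to replace a market of $n$ firms? We answer this question in the usual model, where each score is the candidate's value plus independent noise from a known distribution. In this introduction, we assume that the number of candidates is polynomial in $n$, and we allow polynomially small errors.

Our main result (\S\ref{sec:imitation}) is that a small ensemble can imitate the whole market. With Gaussian noise, $O(\log^2 n)$ algorithms suffice to produce a single ranking under which the set of people hired has the same distribution as under polyculture. This holds for all values of the candidates, in both the sequential and the simultaneous hiring settings that Hedden and Raghavan simulate. It therefore covers every criterion that depends on who is hired, including exclusion as well as accuracy. The underlying theorem applies whenever the noise has a smooth (analytic) upper tail and no candidate is picked by too many firms.

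The ensemble that does this is somewhat elaborate. If we care only about the quality of those hired, and noise is Gaussian, a plain average of $O(\log^2 n)$ algorithms is enough (\S\ref{sec:averaging}). It does as well as any stable matching market in which candidates' preferences are exchangeable and unrelated to their values.

Finally (\S\ref{sec:limits}), we prove that our bound for imitation has the right order, for a family of noise distributions that includes the Gaussian and the Laplace. We also show that some assumption about the tail is necessary. With uniform noise, the ensemble must consult a constant fraction of the firms.\footnote{The closest work that we know on monoculture is by \citet{cohen2026}, who ask how to learn several classifiers from one dataset so that they rarely fail together. Their model has no competition for positions. \citet{beale2026} estimates how the precision of screening improves with the size of a panel of algorithms.}

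\section{Imitation}
\label{sec:imitation}

\subsection{Markets and Ensembles}
\label{subsec:model}

There are $n$ firms and $K$ candidates. Candidate $c$ has an unknown value $v_c\in\RR$. We assume no prior over $v=(v_1,\dots,v_K)$. Under polyculture, firm $f$ gives candidate $c$ the score
\[
X_{fc}=v_c+Z_{fc},
\]
where the $Z_{fc}$ are independent copies of a noise variable $Z$ with a known, atomless distribution. An \emph{$m$-ensemble} is a randomized procedure that is given $m$ independent scores for each candidate, such as those of any $m$ of the firms.

A \emph{market} is a rule for putting a finite sequence of questions to firms. A question names a firm $f$, a set $A$ of candidates, a nondecreasing function $h_c$ for each $c\in A$, and a reservation level $\tau\in[-\infty,\infty]$. The answer is the $c\in A$ who maximizes $h_c(X_{fc})$, with ties broken by index, provided that the maximum exceeds $\tau$. We then say that $f$ \emph{picks} $c$. Otherwise the answer is `nobody.' Usually $h_c$ is the identity, but it could subtract a wage, add a known measure of fit, or take account of a public employment record.

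Each question may depend on earlier answers and on a background variable $\omega$, which records things like the hiring order and candidates' preferences. The distribution of $\omega$ may depend on $v$, but $\omega$ is independent of all scoring noise and of the ensemble's randomness. The \emph{transcript} consists of $\omega$ and all the questions and answers. Its \emph{turnover} is the largest number of distinct firms that pick any one candidate.

Now let an ensemble answer the questions in place of the firms. Call two random objects \emph{$\delta$-close} if their distributions are within $\delta$ in total variation, so that no event differs in probability by more than $\delta$. Throughout, $\delta\in(0,1/2)$ and $L=\log(nK/\delta)$.

\begin{theorem}[Informal]
\label{thm:main}
Suppose that the upper tail of the noise density is analytic and nearly constant over distances of $\rho$. Then one ensemble of $O(\rho^{-2}(R+L))$ algorithms produces a transcript $\delta$-close to polyculture's, for all values and all markets with turnover at most $R$. For Gaussian noise, $\rho^{-2}=O(L)$.
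\end{theorem}

\noindent Appendix~\ref{app:main} gives the precise tail condition, the formal statement, and the proof.\footnote{Imitation that succeeds for all values is the notion used to compare statistical experiments by \citet{blackwell1953} and, with error allowed, by \citet{lecam1964}.}

One might try to prove this by manufacturing a full table of $nK$ realistic scores. That is impossible. \citet{axelrod2020} show that $m$ samples from a $K$-dimensional Gaussian with unknown mean can be passed off as only $m+O(m/\sqrt K)$ samples. What saves us is that a market never sees the table. It sees only who comes out on top.

Our ensemble first estimates each value roughly. For each firm and candidate, it then draws a random \emph{ceiling} for the score, which uses up no further data. We show that it can later generate the score itself, at a cost of about $\rho^{-2}$ real scores. The generated score has exactly the right distribution, despite the error in the estimate. It almost never exceeds its ceiling, and it \emph{equals} its ceiling with constant probability.

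To answer a question, the ensemble treats every score that it has not yet generated as equal to its ceiling. It generates a score only when that candidate would otherwise win. So each time it spends data on a candidate, there is a constant chance that a new firm picks her. A candidate who is picked by few firms can therefore use up only a little data.\footnote{The estimation error is removed by a Bernoulli factory \citep{keane1994}. We use a theorem of \citet{nacu2005}, along with their method of sampling a term of a power series. \citet{dughmi2017} brought Bernoulli factories to mechanism design, using them to choose among options with probabilities that depend on unknown means. Refining only the largest upper bound is a familiar device in optimization \citep{minoux1978}.}

\subsection{Hiring}
\label{subsec:hiring}

In \emph{sequential hiring}, $n\le K$ firms move in turn, and each hires its highest-scoring remaining candidate. In \emph{simultaneous hiring}, the firms have arbitrary capacities totaling $N<K$ jobs, candidates have strict preferences over firms, and a stable matching is formed \citep{gale1962}. Everyone prefers being matched to being unmatched.

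For $\beta\ge1$, we use the term \emph{$\beta$-noise} for noise whose density is proportional to $e^{-|x|^\beta}$, after rescaling. Laplace noise has $\beta=1$, and Gaussian noise has $\beta=2$.

\begin{theorem}
\label{thm:hiring}
For each $\beta\ge1$ there is a constant $C_\beta$ such that the following holds for $\beta$-noise and $m\ge C_\beta L^{3-2/\beta}$. In each setting below, an $m$-ensemble can produce a single ranking such that, for every $v$, if all firms use that ranking:
\begin{enumerate}
\item[(a)] in sequential hiring, the sequence of hires is $\delta$-close to polyculture's;
\item[(b)] in simultaneous hiring with independent, uniformly random preferences, the set of candidates hired is $\delta$-close to polyculture's.
\end{enumerate}
\end{theorem}

This is monoculture in the strictest sense, since every firm ranks the candidates identically. Yet any group of candidates has the same chance, up to $\delta$, of being entirely shut out as it has under polyculture. And because the guarantee holds for every $v$, a candidate who raises her value gains the same increase, up to $2\delta$, in her chance of a job.

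Theorem~\ref{thm:main} also applies over time. Suppose that sequential hiring is repeated for $T$ rounds, and that firms combine their initial Gaussian scores, monotonically, with public records of job performance. Turnover is at most $T$. So $O(L(T+L))$ algorithms can imitate the entire employment history, including whatever exploration results from the firms' disagreements.

\subsection{Unequal and Correlated Algorithms}

Real algorithms attend to different features and share some of their errors. To model this, give each candidate an unknown vector of traits $t_c\in\RR^d$, and let
\[
X_{fc}=\langle u_f,t_c\rangle+Z_{fc},
\]
with standard Gaussian noise and known weights $u_f$ that span $\RR^d$. Some traits may be relevant to the job, while others are sources of shared bias. Let $\Sigma=\frac1n\sum_f u_fu_f^\top$ and $\lambda=\max_f u_f^\top\Sigma^{-1}u_f$. The numbers in this maximum average to $d$, so $\lambda=O(d)$ unless some firm is an outlier.

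\begin{proposition}
\label{prop:traits}
Let $m$ be as in the formal version of Theorem~\ref{thm:main} for Gaussian noise, and suppose $2\lambda m\le n$. Form a panel by including each firm independently with probability $2\lambda m/n$. With probability at least $1-de^{-m/4}$ over the choice of panel, its scores suffice for the conclusion of that theorem, for all traits and all markets.
\end{proposition}

\noindent Both results are proved in Appendix~\ref{app:hiring}.

\section{Averaging}
\label{sec:averaging}

Hedden and Raghavan's own ensemble ranks candidates by the mean of all $n$ scores. Call the monoculture that uses the mean of only $m$ scores the \emph{$m$-average}. It needs no information about the market or the variance of the noise.

We say that preferences are \emph{exchangeable} if their joint distribution does not depend on $v$ and is unchanged by relabeling the candidates. This allows preferences drawn independently from any one distribution over lists. It also includes sequential hiring with $n<K$, which is the case in which everyone ranks the firms by their hiring order.

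\begin{theorem}
\label{thm:average}
There is an absolute constant $C$ with the following property. Consider simultaneous hiring with Gaussian noise and exchangeable preferences. Let $\varepsilon\in(0,1)$ and $m\ge C\log^2(nK/\varepsilon)$. Then for every $v$ and every threshold $x$,
\[
\EE_{m\text{-average}}\,\#\{c\text{ hired}:v_c\ge x\}\;\ge\;
\EE_{\text{polyculture}}\,\#\{c\text{ hired}:v_c\ge x\}-\varepsilon .
\]
\end{theorem}

The error here is $\varepsilon$ of one hire in the whole market. Integrating over $x$ shows that the expected total value of those hired falls short of polyculture's by at most $\varepsilon(\max_c v_c-\min_c v_c)$. The best and worst possible totals differ by at least $\max_c v_c-\min_c v_c$. So on Hedden and Raghavan's normalized scale, where those totals are 1 and 0, the $m$-average falls short by at most $\varepsilon$.

The proof, in Appendix~\ref{app:average}, applies Theorem~\ref{thm:main} to one candidate at a time. Since the market's treatment of her can be imitated from a few scores, her chance of a job cannot rise steeply with her value. Under the $m$-average it rises more steeply, which moves jobs toward better candidates.\footnote{Single-crossing comparisons of this kind go back to \citet{lehmann1988}.}

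\section{Limits}
\label{sec:limits}

In the symmetric continuum model of \citet{peng2024a}, a candidate is hired when her highest score clears a cutoff. The maximum of $n$ Gaussians has variance of order $1/\log n$, like the mean of $\log n$ of them. This suggests that about $\log n$ algorithms should be enough for our purposes too. They are not.

\begin{theorem}
\label{thm:lower}
Consider sequential hiring with $K=3n$, as $n\to\infty$.
\begin{enumerate}
\item[(a)] For $\beta$-noise there is $\gamma_\beta>0$ such that, if $m\le\gamma_\beta(\log n)^{3-2/\beta}$, the set hired by any $m$-ensemble is at total variation distance $1-o(1)$ from polyculture's for some $v$.
\item[(b)] For Gaussian noise, the conclusion of Theorem~\ref{thm:average} with $\varepsilon=1/n$ requires $m=\Omega\bigl((\log n/\log\log n)^2\bigr)$.
\item[(c)] For uniform noise, an $m$-ensemble whose hired set is $1/8$-close to polyculture's for every $v$ has $m\ge n/8$.
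\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:lower}. Part (a) and Theorem~\ref{thm:hiring} show that the best achievable error falls from nearly 1 to $1/n$ as $m$ passes between two constant multiples of $(\log n)^{3-2/\beta}$. In the Gaussian case, one logarithm arises because the market responds to differences in value of order $1/\sqrt{\log n}$. The other arises because it very seldom overlooks a strong candidate altogether, so that being overlooked is strong evidence.

Part (c) identifies a case in which the worry about feasibility is correct. When noise has a hard upper edge, one firm in $n$ may hold conclusive evidence that a candidate is better than her rivals. The market acts on that evidence, and a small panel will usually miss it.

\section{Conclusion}

We asked whether a monoculture must repeat the work of a polyculture in order to match it. In the standard hiring models with Gaussian noise and polynomially many candidates, it needs only $O(\log^2 n)$ of the $n$ algorithms, and for imitation this order cannot be improved. The market does pool the firms' information, but its outcome reflects a vanishing fraction of what they know.

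Several limitations remain. Our constants are large, so the theorems give rates of growth and do not recommend a panel size for an actual market. The imitating ensemble must know the noise distribution. It reproduces the distribution of outcomes, and makes no attempt to predict the particular scores of firms it never consults. We have also not shown that each firm would choose to follow it.

For simultaneous hiring with general exchangeable preferences, we have matched the quality of those hired, but we do not know whether a small ensemble can imitate the full distribution of the hired set. And Proposition~\ref{prop:traits} gives no savings when each firm observes a trait that no other firm does. An informational case for polyculture may be better founded on such exclusive knowledge, or on rare conclusive evidence, than on the sheer number of independent opinions.

\begin{thebibliography}{99}
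\small
\bibitem[Axelrod et al.(2020)]{axelrod2020} B.~Axelrod, S.~Garg, V.~Sharan, and G.~Valiant. Sample amplification: Increasing dataset size even when learning is impossible. In \emph{ICML}, 2020.
\bibitem[Beale(2026)]{beale2026} N.~C.~L. Beale. Quantifying how AI panels improve precision. arXiv:2604.16432, 2026.
\bibitem[Blackwell(1953)]{blackwell1953} D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24, 1953.
\bibitem[Borell(1975)]{borell1975} C.~Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Inventiones Mathematicae}, 30, 1975.
\bibitem[Cohen et al.(2026)]{cohen2026} L.~Cohen, J.~Kleinberg, and O.~Reingold. Monoculture robust learning. arXiv:2611.24881, 2026.
\bibitem[Creel and Hellman(2022)]{creel2022} K.~Creel and D.~Hellman. The algorithmic Leviathan. \emph{Canadian Journal of Philosophy}, 52, 2022.
\bibitem[Dughmi et al.(2017)]{dughmi2017} S.~Dughmi, J.~Hartline, R.~Kleinberg, and R.~Niazadeh. Bernoulli factories and black-box reductions in mechanism design. In \emph{STOC}, 2017.
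\bibitem[Gale and Shapley(1962)]{gale1962} D.~Gale and L.~Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69, 1962.
\bibitem[Hedden and Raghavan(2026)]{hedden2026} B.~Hedden and M.~Raghavan. Algorithmic monoculture and its critics. arXiv:2604.06047, 2026.
\bibitem[Keane and O'Brien(1994)]{keane1994} M.~Keane and G.~O'Brien. A Bernoulli factory. \emph{ACM Transactions on Modeling and Computer Simulation}, 4, 1994.
\bibitem[Kleinberg and Raghavan(2021)]{kleinberg2021} J.~Kleinberg and M.~Raghavan. Algorithmic monoculture and social welfare. \emph{PNAS}, 118, 2021.
\bibitem[Kleinberg et al.(2026)]{kleinberg2026} R.~Kleinberg, E.~Sinanaj, and \'E.~Tardos. Price of anarchy of algorithmic monoculture. arXiv:2604.00444, 2026.
\bibitem[Knuth et al.(1990)]{knuth1990} D.~Knuth, R.~Motwani, and B.~Pittel. Stable husbands. \emph{Random Structures and Algorithms}, 1, 1990.
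\bibitem[Le Cam(1964)]{lecam1964} L.~Le Cam. Sufficiency and approximate sufficiency. \emph{Annals of Mathematical Statistics}, 35, 1964.
\bibitem[Lehmann(1988)]{lehmann1988} E.~Lehmann. Comparing location experiments. \emph{Annals of Statistics}, 16, 1988.
\bibitem[Massart(1990)]{massart1990} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18, 1990.
\bibitem[Minoux(1978)]{minoux1978} M.~Minoux. Accelerated greedy algorithms for maximizing submodular set functions. In \emph{Optimization Techniques}. Springer, 1978.
\bibitem[Nacu and Peres(2005)]{nacu2005} \c{S}.~Nacu and Y.~Peres. Fast simulation of new coins from old. \emph{Annals of Applied Probability}, 15, 2005.
\bibitem[Peng and Garg(2024a)]{peng2024a} K.~Peng and N.~Garg. Monoculture in matching markets. In \emph{NeurIPS}, 2024.
\bibitem[Peng and Garg(2024b)]{peng2024b} K.~Peng and N.~Garg. Wisdom and foolishness of noisy matching markets. arXiv:2402.16771, 2024.
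\bibitem[Roth and Sotomayor(1990)]{roth1990} A.~Roth and M.~Sotomayor. \emph{Two-Sided Matching}. Cambridge University Press, 1990.
\bibitem[Tropp(2012)]{tropp2012} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.
\end{thebibliography}

\newpage
\appendix

\section{Imitating a Market}
\label{app:main}

\paragraph*{Notation.}
Let $b<B\le\infty$ and $0<\rho\le1$. The noise is \emph{$(b,B,\rho)$-smooth} if it has a positive density $s$ on $(b-\rho,B+\rho)$ that extends holomorphically to the complex $\rho$-neighborhood of $[b,B]$ and satisfies
\begin{equation}
\label{eq:smooth}
\left|\frac{s(x+z)}{s(x)}-1\right|\le\frac15
\qquad\text{for all real }x\in[b,B]\text{ and complex }|z|<\rho.
\end{equation}
No smoothness is assumed elsewhere. Lemma~\ref{lem:beta} verifies this condition for $\beta$-noise. It also holds with $B=\infty$ and constant $\rho$ whenever $(\log s)'$ is holomorphic and bounded on a half-strip $\{\operatorname{Re}z>x_0,\ |\operatorname{Im}z|<1\}$. That covers exponential, logistic, Gumbel, Pareto, and Student's $t$ noise.

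Write $F$ for the distribution function of $Z$, and set
\[
\kappa=s(b),\qquad \alpha=\PP(b<Z\le B),\qquad J=\lceil 4/(\kappa\rho)\rceil,\qquad \theta(w)=F(b)-F(b-w).
\]
A real number $w$ is \emph{small} if $|\theta(w)|\le 1/(10J)$. The function $\theta$ is nondecreasing, and \eqref{eq:smooth} gives $|\theta(\pm\rho)|\ge4\kappa\rho/5>1/(10J)$. So every small $w$ has $|w|<\rho$. A \emph{sign} is a random variable with values in $\{-1,1\}$.

\paragraph*{Statement and proof of Theorem~\ref{thm:main}.}
We prove the theorem first, and then the lemmas that it uses.

\begin{formal}[Formal]
Let the noise be $(b,B,\rho)$-smooth. There is a constant $C$, depending only on positive lower bounds for $\kappa$ and $\alpha$, such that the following holds whenever $R\ge1$ and $m\ge C\rho^{-2}(R+L)$. There is an $m$-ensemble such that, for every $v$ and every market, the total variation distance between its transcript and polyculture's is at most
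\[
\delta+nK\,\PP(Z>B-\rho)+\PP_{\textnormal{polyculture}}(\textnormal{turnover}>R).
\]
\end{formal}

\begin{proof}
We first give the ensemble an unlimited supply of scores, and then bound how many it reads.

\emph{Construction.} By Lemma~\ref{lem:pilot}, $m_0=O(J^2L)$ scores per candidate give estimates $\hat v_c$ such that every $w_c=v_c-\hat v_c$ is small, except with probability $\delta/2$. Condition on estimates with this property. Subtracting $\hat v_c$ from a fresh score of $c$ gives a copy of $w_c+Z$.

Give each pair $(f,c)$ its own independent instance of the two-stage procedure in Lemma~\ref{lem:ceiling}, with its own fresh scores. Add $\hat v_c$ to the two outputs, obtaining a ceiling $\tilde U_{fc}$ and a score $\tilde X_{fc}$. By part (i) of that lemma, the array $\tilde X$ has exactly the distribution of the polyculture array $X$. It is also independent of $\omega$. So the transcript $\mathcal T^*$ obtained by answering all questions from $\tilde X$ has the polyculture distribution.

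The ensemble draws all the ceilings at the outset. It runs the second stage for a pair only when necessary, which we call \emph{opening} the pair. The \emph{provisional score} of a pair is $\tilde X_{fc}$ if it has been opened and $\tilde U_{fc}$ otherwise. Given a question for firm $f$, the ensemble computes the answer from the provisional scores. If this is `nobody,' or a candidate $c$ for whom $(f,c)$ is already open, it returns that answer. Otherwise it opens $(f,c)$ and repeats.

\emph{Correctness.} Let $\mathcal E$ be the event that $\tilde X_{fc}\le\hat v_c+B$ for all pairs. Since $|w_c|<\rho$, it fails with probability at most $nK\,\PP(Z>B-\rho)$. On $\mathcal E$, part (ii) of Lemma~\ref{lem:ceiling} shows that every provisional score is at least $\tilde X_{fc}$, with equality for open pairs. The functions $h_c$ are nondecreasing. So a returned candidate still wins when her rivals' scores are lowered to $\tilde X$, and an answer of `nobody' also remains correct. Thus on $\mathcal E$ the ensemble's transcript is $\mathcal T^*$.

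\emph{Cost.} Call an opening a \emph{hit} if $\tilde X_{fc}=\tilde U_{fc}$. A hit leaves the provisional scores unchanged, so $c$ is returned and $f$ picks her. Each pair is opened at most once. Hence the number of hits for $c$ is at most the number of distinct firms that pick her.

The second-stage randomness of an unopened pair is independent of everything observed so far. By part (iii) of Lemma~\ref{lem:ceiling}, conditional on the past, each opening is a hit with probability at least $\alpha/5$, and the number $Q$ of scores that it reads satisfies $\EE e^{Q/(C_1J^2)}\le2$. Fix $c$, and let $O$, $H$, and $Q_{\rm tot}$ be her running totals of openings, hits, and scores read in openings. Then
\[
2^{-H}(1-\alpha/10)^{-O}\qquad\text{and}\qquad 2^{-O}e^{Q_{\rm tot}/(C_1J^2)}
\]
are nonnegative supermartingales that start at 1. Let $L'=\log(4K/\delta)$ and $M=\lceil10(R+L')/\alpha\rceil$. By the first supermartingale, the probability that $O$ reaches $M$ while $H\le R$ is at most
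\[
2^R(1-\alpha/10)^M\le e^{-L'}.
\]
By the second, the probability that $Q_{\rm tot}$ exceeds $C_1J^2(M+L')$ while $O\le M$ is at most $2^Me^{-M-L'}\le e^{-L'}$. Summed over candidates, these two probabilities total at most $\delta/2$.

Suppose that none of these events occurs, that $\mathcal E$ holds, and that $\mathcal T^*$ has turnover at most $R$. Then the ensemble produces $\mathcal T^*$, and the number of scores that it reads for each candidate is at most
\[
m_0+C_1J^2(M+L')\le C\rho^{-2}(R+L).
\]

The actual $m$-ensemble reads the next unused score of $c$ whenever it needs one, and answers arbitrarily once it runs out. Unused scores are independent of the past, so until then its execution has the same distribution as the one just analyzed. Adding the failure probabilities completes the proof.
\end{proof}

\begin{lemma}
\label{lem:pilot}
From $m_0=O(J^2L)$ scores of candidate $c$, one can compute $\hat v_c$ such that $v_c-\hat v_c$ is small with probability at least $1-\delta/(2nK)$.
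\end{lemma}

\begin{proof}
Let $\hat x$ be the $\lceil m_0F(b)\rceil$th smallest score, and let $\hat v_c=\hat x-b$. Then $\theta(v_c-\hat v_c)=F(b)-F(\hat x-v_c)$. The empirical distribution function at $\hat x$ is within $1/m_0$ of $F(b)$. By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart1990}, it is everywhere within $1/(20J)$ of the true one, except with probability $2e^{-m_0/(200J^2)}$. Take $m_0=\lceil200J^2\log(4nK/\delta)\rceil$, which is at least $20J$.
\end{proof}

\begin{lemma}
\label{lem:ceiling}
There is a two-stage procedure whose first stage outputs $U$ without using any data, and whose second stage outputs $X$ after reading a random number $Q$ of independent copies of $w+Z$. The procedure does not know $w$. For every small $w$:
\begin{enumerate}
\item[(i)] the unconditional distribution of $X$ is that of $w+Z$;
\item[(ii)] $X\le U$ unless $X>B$;
\item[(iii)] conditional on the first stage, $\PP(X=U)\ge\alpha/5$ and $\EE e^{Q/(C_1J^2)}\le2$, where $C_1$ is an absolute constant.
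\end{enumerate}
\end{lemma}

\begin{proof}
Let $W=(b,B]$, and let $g=s/\alpha$ be the density of $Z$ conditional on $Z\in W$. In the first stage, draw $Y_1,Y_2$ independently from $g$ and set $U=\max(Y_1,Y_2)$.

For $x\in W$ and complex $|z|<\rho$, define
\[
A(z)=\int_W\frac{s(y-z)}{s(y)}\,g(y)\,dy,\qquad
r_z(x)=\frac{s(x-z)}{s(x)A(z)},\qquad
\psi(z)=r_z(Y_1)-r_z(Y_2).
\]
By \eqref{eq:smooth}, $A$ is holomorphic and $|A-1|\le1/5$. So $\psi$ is holomorphic, real on the real axis, and satisfies $|\psi|\le(2/5)/(4/5)=1/2$. Also, $\PP(w+Z\in W)=\alpha A(w)\ge4\alpha/5$, and conditional on this event $w+Z$ has density $r_wg$.

In the second stage, read one copy $X'$ of $w+Z$. If $X'\notin W$, output $X=X'$. Otherwise use Lemma~\ref{lem:coin}, with fresh copies, to draw a sign with mean $\psi(w)$. Output $Y_1$ if it is positive and $Y_2$ if it is negative. Conditional on $X'\in W$, the output has density
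\[
2g(x)\int_W\frac{1+r_w(x)-r_w(y)}{2}\,g(y)\,dy=r_w(x)g(x),
\]
because $\int_W r_wg=1$. This proves (i). Part (ii) holds because $U>b$. For (iii), once $X'\in W$, each $Y_i$ is chosen with probability at least $1/4$. The bound on $Q$ follows from Lemma~\ref{lem:coin}, after enlarging the constant to pay for $X'$.
\end{proof}

\begin{lemma}
\label{lem:coin}
Let $\psi$ be a known function that is holomorphic on $|z|<\rho$, real on the real axis, and bounded in modulus by $1/2$. There is a procedure that, for every small $w$, reads $Q$ copies of $w+Z$ and outputs a sign with mean $\psi(w)$, where $\EE e^{Q/(C_0J^2)}\le2$ for an absolute constant $C_0$.
\end{lemma}

\begin{proof}
We construct four kinds of signs, each from independent copies of the previous kind.

\emph{Mean $\theta(w)$.} Read one copy of $w+Z$, and output $+1$ with probability
\[
\tfrac12\bigl(1+\mathbf 1\{w+Z>b\}-\PP(Z>b)\bigr).
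\]

\emph{Mean $y=\tanh(J\artanh\theta(w))$.} Add up signs of the first kind until the sum $V$ reaches $\pm J$, and output $V/J$. The gambler's ruin formula gives the stated mean, and $|y|\le2J|\theta(w)|\le1/5$. If $\theta(w)\ge0$, then $(V+J)^2$ increases by at least 1 in expectation at each step; otherwise $(V-J)^2$ does. So the expected duration from any starting point is at most $4J^2$. By Markov's inequality and the Markov property, the duration exceeds $8J^2k$ with probability at most $2^{-k}$.

\emph{Mean $3y$.} We use \citet[Thm.~1, as restated in their \S3]{nacu2005}: there is a procedure that turns coins with any heads probability $p\in[0,0.45]$ into one with heads probability $2p$, and the number of tosses it uses has an exponential tail, uniformly in $p$. A sign of the second kind is a coin with probability $q=(1+y)/2\in[0.4,0.6]$. Keep each head with probability $3/4$, then double, complement, double, and complement:
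\[
q\;\mapsto\;\tfrac34q\;\mapsto\;\tfrac32q\;\mapsto\;1-\tfrac32q\;\mapsto\;2-3q\;\mapsto\;3q-1=\tfrac12(1+3y).
\]
Both inputs to the doubling procedure lie in $[0.1,0.45]$.

\emph{Mean $\psi(w)$.} The formula $\theta(z)=\int_0^z s(b-\zeta)\,d\zeta$ extends $\theta$ holomorphically to $|z|<\rho$, where $|\theta'-\kappa|\le\kappa/5$. Hence $\theta$ is injective on this disk. If $|\zeta|<\kappa\rho/2$, then on the circle $|z|=3\rho/4$,
\[
|\theta(z)-\zeta-\kappa z|<\bigl(\tfrac3{20}+\tfrac12\bigr)\kappa\rho<|\kappa z|.
\]
By Rouch\'e's theorem, $\zeta$ is in the image of $\theta$. So $\theta^{-1}$ is holomorphic on $|\zeta|<\kappa\rho/2$.

For $|z|<2/3$ we have $|\artanh z|<1$. Since $|\tanh\zeta|\le\tan|\zeta|\le2|\zeta|$ for $|\zeta|\le1$, it follows that $|\tanh(J^{-1}\artanh z)|<2/J\le\kappa\rho/2$. Therefore
\[
\Psi(z)=\psi\bigl(\theta^{-1}(\tanh(J^{-1}\artanh z))\bigr)
\]
is holomorphic on $|z|<2/3$, is bounded by $1/2$, and satisfies $\Psi(y)=\psi(w)$. By Cauchy's estimates, $\Psi(z)=\sum_{k\ge0}a_k(3z)^k$ for known real coefficients with $|a_k|\le2^{-k-1}$. Choose $k$ with probability $|a_k|$, and output $\operatorname{sgn}(a_k)$ times the product of $k$ signs of the third kind. With the remaining probability, output a fair sign. The mean is $\Psi(y)$, as required.

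It remains to bound the cost. Suppose that a procedure makes $G$ calls to a subroutine whose costs $Q_1,Q_2,\dots$ are iid, where $G$ and $Q_1/J^2$ have exponential tails. Even if $G$ depends on the calls,
\[
\PP\Bigl(\sum_{i\le G}Q_i>aJ^2k\Bigr)\le\PP(G>k)+\PP\Bigl(\sum_{i\le k}Q_i>aJ^2k\Bigr).
\]
For a large enough constant $a$, the right side decays exponentially in $k$, by a Chernoff bound. The resulting constants depend only on the original tail constants. Applying this to the two doublings and to the final product shows that $Q/J^2$ has an exponential tail with absolute constants.
\end{proof}

\begin{lemma}
\label{lem:beta}
For $\beta$-noise, an ensemble of $O_\beta(L^{2-2/\beta}(R+L))$ algorithms achieves error at most $2\delta+\PP_{\textnormal{polyculture}}(\textnormal{turnover}>R)$ in Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
Rescale so that $s(x)=e^{-|x|^\beta}/(2\Gamma(1+1/\beta))\le e^{-|x|^\beta}$. Take
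\[
b=1,\qquad B=2+L^{1/\beta},\qquad \rho=\frac1{6\beta(B+1)^{\beta-1}}.
\]
For $x\in[1,B]$ and $|z|<\rho$, the principal branch satisfies $|(x+z)^\beta-x^\beta|\le1/6$. Since $e^{1/6}-1<1/5$, this gives \eqref{eq:smooth}. Both $\kappa$ and $\alpha\ge\PP(1<Z\le2)$ are bounded below in terms of $\beta$, and $\rho^{-2}=O_\beta(L^{2-2/\beta})$. By convexity of $x^\beta$,
\begin{equation}
\label{eq:hazard}
\PP(Z>x)\le\frac{s(x)}{\beta x^{\beta-1}}\qquad(x>0).
\end{equation}
In particular, $\PP(Z>B-\rho)\le e^{-L}=\delta/(nK)$.
\end{proof}

\section{Hiring Markets and Panels}
\label{app:hiring}

We use two standard facts about stable matching with strict preferences and capacities \citep[chs.~4--5]{roth1990}. Both allow candidates to declare some firms unacceptable.
\begin{enumerate}
\item[(M1)] All stable matchings hire the same set of candidates.
\item[(M2)] Under candidate-proposing deferred acceptance, no candidate can obtain a better firm by misreporting her preferences.
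\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:hiring}]
It suffices to obtain error $3\delta$, since replacing $\delta$ by $\delta/3$ affects only the constant.

For (a), sequential hiring is a market with turnover 1, and the distribution of its sequence of hires does not depend on the order of the firms. The ensemble runs this market internally, using Lemma~\ref{lem:beta}. It ranks the candidates in the order in which they were picked, followed by everyone else. Firms that use this ranking reproduce the sequence.

For (b), by (M1) we may use firm-proposing deferred acceptance. At each step, the lowest-indexed firm $f$ with a vacancy continues down its list, making offers until one is accepted. The candidate who accepts leaves her previous firm, if she has one. Everyone whom $f$ approached earlier is now at $f$ or at a firm she prefers. So the candidate who accepts is $f$'s highest-scoring candidate among those who strictly prefer $f$ to their present position. This set is nonempty because $N<K$. Each step is therefore one question in the sense of \S\ref{subsec:model}, and the picks are the accepted offers.

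We bound turnover by counting records, as in \citet{knuth1990}. Fix all scores and the preferences of everyone except $c$. Which firm makes her $j$th offer depends only on how she ranks the first $j-1$ relative to each other. So, conditional on the past, she accepts it with probability $1/j$. Her number $R_c$ of acceptances therefore satisfies
\[
\EE\,2^{R_c}\le\prod_{j=1}^n(1+1/j)=n+1.
\]
Hence turnover exceeds $R=\lceil\log_2(K(n+1)/\delta)\rceil=O(L)$ with probability at most $\delta$.

The ensemble draws its own random preferences, runs this market using Lemma~\ref{lem:beta}, and puts the $N$ candidates hired at the top of its ranking. When all firms share a ranking, a stable matching hires exactly its top $N$ candidates.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:traits}]
Let $A$ be the sum of $u_fu_f^\top$ over the panel. We use the matrix Chernoff bound \citep{tropp2012}: if independent positive semidefinite $d\times d$ matrices have norm at most $r$ and their sum has mean $\mu I$, then the least eigenvalue of the sum is below $\mu/2$ with probability at most $de^{-\mu/(8r)}$. Apply this to $\Sigma^{-1/2}A\Sigma^{-1/2}$, with $\mu=2\lambda m$ and $r=\lambda$. Except with probability $de^{-m/4}$, we get $A\succeq\lambda m\Sigma$, and so $m\,u_f^\top A^{-1}u_f\le1$ for every firm $f$.

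Fix such a panel. Least squares gives $\hat t_c\sim\mathcal N(t_c,A^{-1})$. Draw independent $G_1,\dots,G_m\sim\mathcal N(0,mA^{-1})$ with average $\bar G$, and let $\xi_i=\hat t_c+G_i-\bar G$. Computing covariances shows that the $\xi_i$ are independent $\mathcal N(t_c,mA^{-1})$ vectors. For any $f$, adding Gaussian noise of variance $1-m\,u_f^\top A^{-1}u_f$ to $\langle u_f,\xi_i\rangle$ gives a variable distributed as $X_{fc}$.

Now follow the proof of Theorem~\ref{thm:main}, with a separate estimate of $\langle u_f,t_c\rangle$ for each pair. All $n$ estimates for $c$ can be computed from $\xi_1,\dots,\xi_{m_0}$, since the failure probability in Lemma~\ref{lem:pilot} allows a union bound over all $nK$ pairs. When opening $(f,c)$ requires a score, convert the next unused $\xi_i$ into a score for $f$. The rest of the proof is unchanged.
\end{proof}

\section{Averaging vs.\ Polyculture}
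\label{app:average}

\paragraph*{Notation.}
Rescale so that the noise has variance 1, and let $\Phi$ be its distribution function. For $a\ge0$ and $p\in[0,1]$, let $T_a(p)=\Phi(\Phi^{-1}(p)+a)$, and let $T_a(p)=1$ for $p>1$. Then $T_a\circ T_a=T_{2a}$. On $(0,1)$, the derivative of $T_a$ is $\exp(-a\Phi^{-1}(p)-a^2/2)$, so $T_a$ is increasing and concave there.

\begin{proof}[Proof of Theorem~\ref{thm:average}]
Let $\eta=\varepsilon/K$ and $\delta=\eta^2/4$. Take $m_1$ from Lemma~\ref{lem:one} and suppose $m\ge8m_1$. Let $p_c$ and $q_c$ be the probabilities that $c$ is hired under polyculture and under the $m$-average, respectively. We claim that
\begin{equation}
\label{eq:cross}
v_c>v_{c'}\ \text{ and }\ p_{c'}\le q_{c'}-\eta\qquad\Longrightarrow\qquad p_c\le q_c+\eta.
\end{equation}

Put $a=\sqrt{m_1}\,(v_c-v_{c'})$. Lower $c$'s value to $v_{c'}$, and let $p'$ be her resulting probability of being hired under polyculture. Then raise the value of $c'$ to $v_c$. The two values have now been exchanged, so by exchangeability $c$ is hired with probability $p_{c'}$. Lemma~\ref{lem:one}, applied twice, and Lemma~\ref{lem:steep} give
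\begin{equation}
\label{eq:three}
p_c\le T_a(p'+\delta)+\delta,\qquad p'\le T_a(p_{c'}+\delta)+\delta,\qquad q_c\ge T_{2a}(q_{c'}).
\end{equation}
We may assume $q_c<1-\eta$, since otherwise \eqref{eq:cross} is immediate. Then $T_a(q_{c'})<1-\eta$. Since $T_a$ is concave and $T_a(1)=1$, its slope on $[0,q_{c'}]$ is at least $\eta$. Therefore
\[
T_a(p_{c'}+\delta)\le T_a(q_{c'})-\eta(\eta-\delta)\le T_a(q_{c'})-2\delta.
\]
By \eqref{eq:three}, $p'+\delta\le T_a(q_{c'})$, and so $p_c\le T_{2a}(q_{c'})+\delta\le q_c+\eta$. This proves \eqref{eq:cross}.

Let $V=\{c:v_c\ge x\}$. If some $c'\notin V$ has $p_{c'}\le q_{c'}-\eta$, then \eqref{eq:cross} gives $\sum_{c\in V}(p_c-q_c)\le K\eta$. Otherwise, since both systems hire exactly $N$ candidates,
\[
\sum_{c\in V}(p_c-q_c)=\sum_{c\notin V}(q_c-p_c)\le K\eta.
\]
In both cases the difference is at most $\varepsilon$.
\end{proof}

\begin{lemma}
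\label{lem:one}
In the setting of Theorem~\ref{thm:average}, there is $m_1=O(\log^2(n/\delta))$ with the following property. If $v$ and $v'$ differ only in coordinate $c$, then for every event $E$ concerning the set hired under polyculture,
\[
\PP_v(E)\le T_{\sqrt{m_1}\,|v_c-v'_c|}\bigl(\PP_{v'}(E)+\delta\bigr)+\delta.
\]
\end{lemma}

\begin{proof}
Let $\omega$ consist of all preferences and the scores of all candidates except $c$. It has the same distribution under $v$ and $v'$. Fix $\omega$, and ignore ties, which have probability zero.

Suppose that $c$ lists only firm $f$ as acceptable. A stable matching that hires her remains stable if $X_{fc}$ increases. So by (M1), she is hired exactly when $X_{fc}$ exceeds some threshold $\tau_f$, and the hired set is then a set $H_f$ that does not depend on her scores. Let $H_0$ be the set hired when $c$ is absent. These thresholds and sets depend only on $\omega$.

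Now let $c$ use her true list, and run candidate-proposing deferred acceptance. If she is matched to $f$, the matching remains stable when her list is cut down to $f$. So $X_{fc}>\tau_f$, and the hired set is $H_f$. If she is unmatched, the matching is stable without her, and the hired set is $H_0$. Conversely, if $X_{fc}>\tau_f$, she could obtain $f$ by listing it alone, so by (M2) she obtains $f$ or better. Thus the hired set is $H_f$ for the first $f$ on her list with $X_{fc}>\tau_f$, and it is $H_0$ if there is no such firm.

This describes a market with one candidate and turnover at most 1: ask the firms in her order, with reservation levels $\tau_f$, and stop at the first pick. By Lemma~\ref{lem:beta}, with $\delta/2$ in place of $\delta$, it can be imitated within $\delta$ from $m_1$ scores of $c$. So there is a randomized test, based on those scores, whose acceptance probability is within $\delta$ of $\PP_v(E)$ at $v_c$ and within $\delta$ of $\PP_{v'}(E)$ at $v'_c$. By the Neyman--Pearson lemma, a test that accepts with probability $p$ at $v'_c$ accepts with probability at most $T_{\sqrt{m_1}|v_c-v'_c|}(p)$ at $v_c$.
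\end{proof}

\begin{lemma}
\label{lem:steep}
If $\Delta=v_c-v_{c'}\ge0$, the hiring probabilities under the $m$-average satisfy $q_c\ge T_{\Delta\sqrt{m/2}}(q_{c'})$.
\end{lemma}

\begin{proof}
The averages, multiplied by $\sqrt m$, are $\sqrt m\,v_i+G_i$ for a standard Gaussian vector $G$. Let $D$ be the $N$th largest of these over $i\ne c$, minus $G_c$. Then $D$ is a $\sqrt2$-Lipschitz function of $G$, and $q_c=\PP(D\le\sqrt m\,v_c)$.

If the two values are exchanged, $c$ is hired with probability $q_{c'}$. The exchange can only raise her rivals' averages, so $q_{c'}\le\PP(D\le\sqrt m\,v_{c'})$. The Gaussian isoperimetric inequality \citep{borell1975} says that the $r$-neighborhood of a set of Gaussian measure $p$ has measure at least $T_r(p)$. Hence $\PP(D\le x+\sqrt2\,r)\ge T_r(\PP(D\le x))$. Take $x=\sqrt m\,v_{c'}$ and $r=\Delta\sqrt{m/2}$.
\end{proof}

\section{Lower Bounds}
\label{app:lower}

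\paragraph*{Notation.}
Let $\ell=\log n$, with $n$ sufficiently large. For $\beta$-noise, scaled as in Lemma~\ref{lem:beta}, write $S(x)=\PP(Z>x)$. Define $x_n$ and $0<v_\lo<v_\hi$ by
\[
S(x_n)=\frac1n,\qquad S(x_n-v_\lo)=\frac{\ell}{48n},\qquad S(x_n-v_\hi)=\frac{25\ell}{n}.
\]
Since $\log S(x)\sim-x^\beta$, we have $x_n-v_\hi\ge(\ell/2)^{1/\beta}$. By \eqref{eq:hazard}, $-(\log S)'\ge(\ell/2)^{1-1/\beta}$ from that point on. Hence
\begin{equation}
\label{eq:gap}
\Delta:=v_\hi-v_\lo\le\frac{\log1200}{(\ell/2)^{1-1/\beta}},\qquad
v_\hi\le\frac{\log(25\ell)}{(\ell/2)^{1-1/\beta}}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Designate $k=\lfloor\sqrt n\rfloor$ candidates as \emph{special}. Independently, each is \emph{low}, with value $v_\lo$, with probability $n^{-1/4}$, and is otherwise \emph{high}, with value $v_\hi$. The remaining candidates are \emph{ordinary} and have value 0. Let $E$ be the event that some special candidate is jobless and every jobless special candidate is low. We show that $E$ has probability $1-o(1)$ under polyculture and $o(1)$ under any small ensemble. The gap is then $1-o(1)$ for some realization of $v$.

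\emph{Polyculture.} A high candidate who is still available is hired by the next firm if she alone scores above $x_n$. This has probability at least
\[
\frac{25\ell}{n}\Bigl(1-\frac1n\Bigr)^{3n}\Bigl(1-\frac{25k\ell}{n}\Bigr)\ge\frac\ell n.
\]
So she is left jobless with probability at most $1/n$, and with probability $1-o(1)$ all high candidates are hired.

At least $n$ ordinary candidates remain at every step. Let $M_j$ be the highest score that the $j$th firm gives to the $n$ lowest-indexed of them. Which candidates these are depends only on earlier firms' scores. So the $M_j$ are iid, and they are independent of the special candidates' values and scores. Each $S(M_j)$ is the minimum of $n$ uniform variables, with mean at most $1/n$ and variance at most $1/n^2$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$,
\begin{equation}
\label{eq:maxima}
\sum_jS(M_j)\le2\qquad\text{and}\qquad\max_jS(M_j)\le2\ell/n.
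\end{equation}
Since $S$ is log-concave, $S(x-v_\lo)/S(x)$ is nondecreasing in $x$. Considering $x\le x_n$ and $x>x_n$ separately gives
\[
S(x-v_\lo)\le\frac\ell{48}\Bigl(S(x)+\frac1n\Bigr).
\]
Under \eqref{eq:maxima}, the numbers $S(M_j-v_\lo)$ are therefore at most $1/2$ and sum to at most $\ell/16$. A low candidate is jobless if she scores below $M_j$ at every firm $j$, which has conditional probability
\[
\prod_j\bigl(1-S(M_j-v_\lo)\bigr)\ge e^{-\ell/8}=n^{-1/8}.
\]
Given the $M_j$, each special candidate independently is low and scores this way with probability at least $n^{-3/8}$. Since $kn^{-3/8}\to\infty$, we conclude that $\PP(E)=1-o(1)$.

\emph{Ensemble.} Let $\Lambda_c$ be the likelihood ratio of low to high for the $m$ scores of special candidate $c$. Let $D=|Z|^\beta-|Z+\Delta|^\beta$, so that $\EE e^D=1$ and $\EE_\hi\Lambda_c^4=(\EE e^{4D})^m$. Since $\Delta\le8$,
\[
|D|\le\beta\Delta(|Z|+8)^{\beta-1},
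\]
and Taylor's theorem gives $e^{4D}\le1+4(e^D-1)+8D^2e^{4|D|}$. It follows that $\EE e^{4D}\le1+O_\beta(\Delta^2)$. By \eqref{eq:gap}, if $\gamma_\beta$ is small enough, then $\EE_\hi\Lambda_c^4\le n^{1/20}$. This bounds both $\EE_\lo\Lambda_c^3=\EE_\hi\Lambda_c^4$ and, by Jensen's inequality, $\EE_\hi\Lambda_c^3$. So
\[
\PP\bigl(\max_c\Lambda_c>n^{1/5}\bigr)\le n^{1/2+1/20-3/5}=n^{-1/20}.
\]
Outside this event, each special candidate has posterior probability at most $2n^{-1/4}n^{1/5}=2n^{-1/20}$ of being low, given all of the ensemble's data and randomness. The event $E$ requires that the lowest-indexed special candidate whom the ensemble leaves jobless is low. Thus $\PP(E)\le3n^{-1/20}$.

\medskip
(b) Take $\beta=2$, so that the noise has variance $1/2$. Give one candidate value $v_\hi$ and all others value 0. As in (a), polyculture leaves her jobless with probability at most $1/n$. The conclusion of Theorem~\ref{thm:average} with $x=v_\hi$ requires that the $m$-average do so with probability at most $2/n$.

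She is jobless if her average is negative and at least $n$ of the other $3n-1$ averages are positive. This has probability at least $\frac12\Phi(-v_\hi\sqrt{2m})$. Hence $v_\hi\sqrt{2m}\ge\sqrt\ell$. By \eqref{eq:gap}, $v_\hi=O(\log\ell/\sqrt\ell)$, so $m=\Omega(\ell^2/\log^2\ell)$.

\medskip
(c) Let the noise be uniform on $[0,1]$. If all values are 0, polyculture hires candidate 1 with probability $1/3$. Now raise her value to $2/n$. Each firm independently scores her above 1, and so above everyone else, with probability $2/n$. She is therefore hired with probability at least $1-e^{-2}$.

The ensemble's probabilities of hiring her in these two cases must differ by at least $1-e^{-2}-\frac13-\frac28>\frac14$. But the two distributions of its data are within $2m/n$ in total variation. So $m\ge n/8$.
\end{proof}

\end{document}
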